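# On BIBO stability of vibrating strings with uncertain wave speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a vibrating string that is damped at both ends, is actuated and observed at one of them, and has measurable coefficients bounded above and away from zero. We determine the impedances for which it is BIBO stable whatever the wave speed: the impedance must be of bounded variation, and an angle computed from its jumps and its Cantor part must be less than $\pi/2$. For every other impedance, BIBO stability fails for a generic measurable wave speed. As a consequence, arbitrarily small multiplicative perturbations of the uniform string can destroy BIBO stability while retaining passivity, $L^2$-well-posedness and exponential stability.

## 1. Introduction

Most stability results for vibrating systems are statements about energy. This paper is about peak values. A linear system with input $u$ and output $y$ is *bounded-input bounded-output (BIBO) stable* if, starting from rest,
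$$\|y\|_{L^\infty(0,T)}\le c\,\|u\|_{L^\infty(0,T)}$$
with $c$ independent of $u$ and $T$. For system nodes with finite-dimensional input and output spaces, Schwenninger, Wierzba and Zwart [13, Thms. 3.4 and 3.5] proved that this holds exactly when the transfer function is the Laplace transform of a finite measure.

They also showed that BIBO stability may be lost when the generator $A$ is replaced by $AP$, with $P$ bounded and coercive [13, Thm. 5.1]. In their example $L^2$-well-posedness is lost as well. In physical models, however, $P$ is a material law, and the output is read from $Px$ rather than from the state $x$. With that output their example is BIBO stable: up to a feedthrough term, its impulse response is $(e^t+1)^{-1}$. This raises the question of which material laws BIBO stability tolerates when nothing goes wrong in $L^2$.

We consider the basic model of this kind, the string on $0<\xi<1$:
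$$
\begin{gathered}
pZ\,\partial_tv=\partial_\xi f,\qquad pZ^{-1}\partial_tf=\partial_\xi v,\qquad f(1,t)=-Z_+v(1,t),\\
u(t)=Z_-v(0,t)-f(0,t),\qquad y(t)=Z_-v(0,t)+f(0,t).
\end{gathered}\tag{1.1}
$$
Here $v$ is the velocity, $f$ the force, $Z(\xi)$ the impedance and $1/p(\xi)$ the wave speed. The functions $Z$ and $p$ are measurable and bounded above and away from zero, and $Z_\pm>0$ are damping constants. The input is a force at the left end. Since $y=2Z_-v(0,\cdot)-u$, observing $y$ amounts to observing the velocity there.

The material law is $P=p^{-1}\operatorname{diag}(Z^{-1},Z)$. A change of wave speed multiplies $P$ by a scalar function, which alters the arrival times of echoes but not the strength of individual reflections. We ask:

*For which impedances is (1.1) BIBO stable for every wave speed?*

Exponential stability of such systems is well understood. Bounded variation of the coefficients is sufficient [11], rapidly oscillating coefficients can trap waves [4], and a characterisation for measurable coefficients is given in [9]. For BIBO stability of one-dimensional hyperbolic systems, sufficient conditions are found in [12]. That paper also contains a change of material law that destroys BIBO stability [12, Prop. 7], but it does so by creating an eigenvalue on the imaginary axis. General relations between BIBO and exponential stability are studied in [1]. To our knowledge, the question above has not been considered.

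After describing the transfer function in Section 2, we answer the question in Section 3. The impedance must be of bounded variation and satisfy one scalar inequality, in which the absolutely continuous part of the derivative of $\log Z$ plays no role. The origins of the methods are discussed in Section 3.5. Section 4 makes the criterion explicit. For example, if $\log Z$ is a multiple of the Cantor function and the dampers are matched, the ratio of the largest to the smallest impedance must be less than $e^\pi$. Section 5 returns to multiplicative perturbations.

### 1.1. Notation

Let $\mathcal M$ be the convolution algebra of finite complex Borel measures on $\mathbb R$, with the total variation norm. Its subalgebras $\mathcal M_+$ and $\mathcal M_{\rm c}$ consist of the measures on $[0,\infty)$ and of those with compact support. We write $\hat\nu(s)=\int e^{-st}\,d\nu(t)$ for the Laplace transform of $\nu$, $\check\nu$ for its reflection in $0$, and $g_*\nu$ for its image under a map $g$. A *character* is a nonzero multiplicative linear functional.

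Let $\mathcal P$ be the set of real functions in $L^\infty(0,1)$ with positive essential infimum, with the $L^\infty$ topology. It is a Baire space. We write $Z\in BV$ if $Z$ agrees almost everywhere with a function of bounded variation. For $p\in\mathcal P$, the round-trip time is
$$\tau(\xi)=2\int_0^\xi p,\qquad L=\tau(1),$$
and $\tau_n$ corresponds to $p_n$ in the same way. All notions will also be used for strings on other compact intervals.

## 2. The string and its transfer function

### 2.1. The system node

Fix $Z_\pm>0$ and denote (1.1) by $\Sigma(Z,p)$, where $Z,p\in\mathcal P$. With the state $x=P^{-1}(v,f)^\top\in L^2((0,1),\mathbb C^2)$, it is a boundary control system as in [12, Sec. 2], and hence a system node. It arises from $\Sigma(1,1)$ on replacing $A$ and $C$ by $AP$ and $CP$. The balance
$$\frac{d}{dt}\,\frac12\langle x,Px\rangle=\frac{|u|^2-|y|^2}{4Z_-}-Z_+|v(1,t)|^2\tag{2.1}$$
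shows that it is scattering passive, and in particular $L^2$-well-posed. Its transfer function is
$$\mathbf G(s)=\frac{Z_-v(0)+f(0)}{Z_-v(0)-f(0)},$$
where $(v,f)(1)=(1,-Z_+)$ and
$$v'=spZ^{-1}f,\qquad f'=spZv.\tag{2.2}$$

For $\operatorname{Re}s\ge0$ the function $\operatorname{Re}(v\bar f)$ is nondecreasing, and thus negative at $0$. Hence $\mathbf G$ is continuous and $|\mathbf G|<1$ on the closed right half-plane. For each such $s$, the value $\mathbf G(s)$ depends continuously on $Z_+$ and on $pZ^{\pm1}\in L^1$.

For fixed $Z$, put $\gamma(p)=\|h\|$ if $\mathbf G=\hat h$ with $h\in\mathcal M_+$, and $\gamma(p)=\infty$ otherwise. By [13], BIBO stability means $\gamma(p)<\infty$.

**Lemma 2.1.** *If $\{p:\gamma(p)<\infty\}$ is not meagre in $\mathcal P$, then there are $p_0\in\mathcal P$, $\varepsilon\in(0,1)$ and $K<\infty$ such that*
$$\gamma(p)\le K\quad\text{whenever }|p-p_0|\le\varepsilon p_0.\tag{2.3}$$

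*Proof.* The sets $\{\gamma\le K\}$, $K\in\mathbb N$, are closed, because $\mathbf G(s)$ is continuous in $p$ and balls in $\mathcal M_+$ are weak\* compact. One of them must have an interior point. ∎

### 2.2. Impedances of bounded variation

Let $Z\in BV$. Extend it by $Z_-$ to the left of $[0,1]$ and by $Z_+$ to the right, and consider the distributional derivative
$$q=-\tfrac12(\log Z)'=q_{\rm ac}+q_{\rm d}+q_{\rm sc}.$$
This finite real measure on $[0,1]$ is split into its absolutely continuous, discrete and singular continuous (Cantor) parts. A mismatch between the string and a damper thus counts as a jump. Partition $[0,1]$ into Borel sets $E_{\rm ac},E_{\rm d},E_{\rm sc}$ carrying the three parts, with $E_{\rm d}$ the set of atoms.

We stretch each jump into an interval. Let $m$ be the sum of $|q|$ and Lebesgue measure on $[0,1]$, let $\ell=m([0,1])$, and set
$$\xi(\sigma)=\min\{\xi\in[0,1]:m([0,\xi])\ge\sigma\},\qquad 0\le\sigma\le\ell.$$
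This map is nondecreasing and Lipschitz, and it sends Lebesgue measure to $m$. Functions of $\xi$ are regarded as functions of $\sigma$ by composition. In particular, $\kappa=dq/dm$ satisfies $|\kappa|\le1$, and $\kappa\,d\sigma$ is sent to $q$. None of these objects depends on $p$.

For $\alpha,\beta\in L^\infty(|q|)$, let $F=F[\alpha,\beta]$ solve
$$-\frac{dF}{d\sigma}=\kappa\begin{pmatrix}0&\beta\\ \alpha&0\end{pmatrix}F,\qquad F(\ell)=\mathbb I.\tag{2.4}$$
Then $\det F=1$. If $\alpha_n\to\alpha$ and $\beta_n\to\beta$ weak\* in $L^\infty(|q|)$, the coefficients in (2.4) converge weak\* in $L^\infty(0,\ell)$. The Arzelà–Ascoli theorem and uniqueness then give $F[\alpha_n,\beta_n]\to F[\alpha,\beta]$ uniformly.

For an interval $I\subset[0,\ell]$, define a matrix of measures by
$$\Pi(I)=\sum_{k\ge0}\ \int_{\substack{\sigma_1<\dots<\sigma_k\\ \sigma_j\in I}}N(\sigma_1)*\dots*N(\sigma_k)\,d\sigma,\qquad N=\kappa\begin{pmatrix}0&\delta_{-\tau}\\ \delta_\tau&0\end{pmatrix}.$$
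The integrals are taken setwise, and the zeroth term is $\delta_0\mathbb I$. The entries of the $k$th term have norm at most $|I|^k/k!$. They are carried by alternating sums of increasing values of $\tau$, and hence by $[-L,L]$. In the same way,
$$\Pi:=\Pi([0,\ell])=\begin{pmatrix}a&\check b\\ b&\check a\end{pmatrix},\qquad \operatorname{supp}a,\ \operatorname{supp}b\subset[0,L].$$
The Laplace transform of $\Pi(I)$ is the Picard series for (2.4) on $I$, with $(\alpha,\beta)=(e^{-s\tau},e^{s\tau})$. Consequently $\Pi(I\cup I')=\Pi(I)*\Pi(I')$ if $I'$ adjoins $I$ on the right.

**Lemma 2.2.** *Let $\operatorname{Re}s\ge0$. Every solution of (2.2) satisfies*
$$\frac1{\sqrt{Z_-}}\begin{pmatrix}Z_-v-f\\ Z_-v+f\end{pmatrix}(0)=\frac{e^{sL/2}}{\sqrt{Z_+}}\,\hat\Pi(s)\begin{pmatrix}Z_+v-f\\ e^{-sL}(Z_+v+f)\end{pmatrix}(1).\tag{2.5}$$
*In particular $\mathbf G=\hat b/\hat a$. Moreover,*
$$|\hat a(s)|^2\ge1+|e^{-sL}\hat b(-s)|^2.\tag{2.6}$$

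*Proof.* Put $\tilde Z(\sigma)=Z_-\exp(-2\int_0^\sigma\kappa)$. Then $\tilde Z(\ell)=Z_+$, and $\tilde Z=Z$ almost everywhere on $\{d\xi/d\sigma\ne0\}$. With primes denoting $\sigma$-derivatives, the functions $w_{1,2}=(\tilde Zv\mp f)/\sqrt{\tilde Z}$ satisfy
$$w_1'=-\tfrac s2\tau'w_1-\kappa w_2,\qquad w_2'=\tfrac s2\tau'w_2-\kappa w_1.$$
Thus $(e^{s\tau/2}w_1,e^{-s\tau/2}w_2)^\top$ solves the differential equation in (2.4) with $(\alpha,\beta)=(e^{-s\tau},e^{s\tau})$. This gives (2.5).

With $r=\operatorname{Re}s$, we also have
$$\big(e^{r\tau}(|w_1|^2-|w_2|^2)\big)'=-2r\tau'e^{r\tau}|w_2|^2\le0.$$
Taking $w(\ell)=e^{-sL/2}(1,z)$ yields $|\hat a(s)+ze^{-sL}\hat b(-s)|^2\ge1-|z|^2$. The left side therefore has no zero in $|z|<1$. Choosing the argument of $z$ suitably, we obtain
$$|\hat a(s)|\ge t\,|e^{-sL}\hat b(-s)|+\sqrt{1-t^2},\qquad0\le t<1.$$
Maximising over $t$ proves (2.6). ∎

Characters other than the Laplace transform lead to the same differential equation.

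**Lemma 2.3.** *Let $\phi$ be a character of $\mathcal M_{\rm c}$ with $|\phi(\nu)|\le\int e^{-rt}\,d|\nu|(t)$ for some $r\ge0$. Define $\alpha,\beta\in L^\infty(|q|)$ by*
$$\phi(\tau_*\nu)=\int\alpha\,d\nu,\qquad\phi((-\tau)_*\nu)=\int\beta\,d\nu\qquad(\nu\ll|q|).$$
*Then $\phi(\Pi)=F[\alpha,\beta](0)$, where $\phi$ is applied entrywise.*

*Proof.* The functional $\phi$ is bounded on the measures carried by $[-L,L]$. Hence, uniformly in $I$,
$$\phi(\Pi(I))=\mathbb I+\int_I\kappa\begin{pmatrix}0&\beta\\ \alpha&0\end{pmatrix}d\sigma+O(|I|^2).$$
The propagator of (2.4) across $I$ has the same expansion. Multiply over a partition of $[0,\ell]$ and let its mesh tend to zero. ∎

## 3. BIBO stability for all wave speeds

**Definition 3.1.** Let $Z\in\mathcal P\cap BV$. For $0\le\lambda\le1$, let $\vartheta_\lambda$ solve
$$-\frac{d\vartheta_\lambda}{d\sigma}=|\kappa|\big(\lambda\mathbf 1_{E_{\rm sc}}+|\cos2\vartheta_\lambda|\,\mathbf 1_{E_{\rm d}}\big),\qquad\vartheta_\lambda(\ell)=0.\tag{3.1}$$
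The *angle* of $Z$ is $\Theta(Z)=\vartheta_1(0)$.

In words, an angle is turned as one moves from the far end to the controlled end. The Cantor part turns it at unit rate, jumps turn it at rate $|\cos2\vartheta|$, and the absolutely continuous part leaves it unchanged. The angle depends on $Z$ and $Z_\pm$, but not on $p$. Note that $\vartheta_0<\pi/4$, since $\pi/4$ is an equilibrium for $\lambda=0$.

**Theorem 3.2.** *For $Z\in\mathcal P$ and $Z_\pm>0$, the following are equivalent.*

- *(a) $\Sigma(Z,p)$ is BIBO stable for every $p\in\mathcal P$.*
- *(b) The set of $p$ for which $\Sigma(Z,p)$ is BIBO stable is not meagre in $\mathcal P$.*
- *(c) $Z\in BV$ and $\Theta(Z)<\pi/2$.*

*Proof.* Baire's theorem gives (a)⇒(b), and (c)⇒(a) is Proposition 3.3 below. If (b) holds, Lemma 2.1 gives (2.3). Then $Z\in BV$ by Proposition 3.7, and $\Theta(Z)<\pi/2$ by Proposition 3.5. ∎

### 3.1. From the angle condition to BIBO stability

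**Proposition 3.3.** *If $Z\in\mathcal P\cap BV$ and $\Theta(Z)<\pi/2$, then $\Sigma(Z,p)$ is BIBO stable for every $p\in\mathcal P$.*

*Proof.* Since $\mathbf G=\hat b/\hat a$, it suffices to invert $a$ in $\mathcal M_+$. By Gelfand theory we must show that $\phi(a)\ne0$ for every character $\phi$ of $\mathcal M_+$.

Suppose first that $\phi$ does not vanish on the ideal $L^1(0,\infty)$. On that ideal it is then evaluation of the Laplace transform at some $s$ with $\operatorname{Re}s\ge0$. From $\phi(a*g)=\phi(a)\phi(g)$ for $g\in L^1$ we get $\phi(a)=\hat a(s)$, which is nonzero by (2.6).

The function $t\mapsto|\phi(\delta_t)|$ turns sums into products and is bounded by $1$. It therefore either vanishes for all $t>0$ or equals $e^{-rt}$ for some $r\ge0$. In the first case $\phi$ annihilates every measure supported away from $0$, so
$$|\phi(a)|=|a(\{0\})|=\lim_{s\to+\infty}|\hat a(s)|\ge1.$$

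It remains to treat the case in which $\phi$ vanishes on $L^1$ and $|\phi(\delta_t)|=e^{-rt}$. Define $\phi$ on $\mathcal M_{\rm c}$ by $\phi(\nu)=\phi(\delta_t*\nu)/\phi(\delta_t)$ for large $t$. Cutting $\nu$ into pieces on short intervals gives $|\phi(\nu)|\le\int e^{-rt}d|\nu|$, so Lemma 2.3 applies.

The functions $\alpha_0=e^{r\tau}\alpha$ and $\beta_0=e^{-r\tau}\beta$ have modulus at most $1$. They vanish on $E_{\rm ac}$, because $\tau$ is bi-Lipschitz and so preserves absolute continuity. On $E_{\rm d}$ we have $\alpha=\phi(\delta_\tau)=1/\beta$, and hence $\beta_0=\overline{\alpha_0}$.

Put $R=e^{r\tau}F_{21}/F_{11}$ and $\theta=\arctan|R|\in[0,\pi/2]$. The first column of $F$ never vanishes, so $\theta$ is Lipschitz, and $\theta(\ell)=0$. Where $0<\theta<\pi/2$,
$$-R'=-r\tau'R+\kappa(\alpha_0-\beta_0R^2).$$
Writing $R=\zeta\tan\theta$ with $|\zeta|=1$, we find
$$-\theta'\le\kappa\big(\cos^2\theta\,\operatorname{Re}(\alpha_0\bar\zeta)-\sin^2\theta\,\operatorname{Re}(\beta_0\zeta)\big)\le|\kappa|\big(\mathbf 1_{E_{\rm sc}}+|\cos2\theta|\,\mathbf 1_{E_{\rm d}}\big).$$
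The resulting bound also holds almost everywhere on $\{\theta=0\}\cup\{\theta=\pi/2\}$, since $\theta'=0$ almost everywhere there. Comparison with (3.1) gives $\theta(0)\le\Theta(Z)<\pi/2$. Thus $\phi(a)=F_{11}(0)\ne0$. ∎

### 3.2. Prescribing phases by changing the wave speed

Both necessity proofs use small changes of $p$ to control the phases $e^{-i\omega\tau}$ at high frequencies.

Let $\mu$ be a finite positive measure on $(0,1]$, with continuous part $\mu'$. Call a sequence $\omega_n\to\infty$ *equidistributing* for $(p,\mu)$ if $e^{ik\omega_n\tau}\to0$ weak\* in $L^\infty(\mu')$ for every integer $k\ne0$. Such sequences exist. Indeed, Wiener's lemma gives $T^{-1}\int_T^{2T}|\hat\nu(i\omega)|^2d\omega\to0$ for continuous $\nu\in\mathcal M$. To choose $\omega_n$, apply it to the measures $(k\tau)_*(g_j\mu')$ with $1\le j,|k|\le n$, where $(g_j)$ is dense in $L^1(\mu')$.

Call Borel functions $\chi_1,\dots,\chi_N$ an *$\varepsilon$-target* for $\mu$ if

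- $\sum_k|\chi_k|\le\varepsilon/8$ off the atoms of $\mu$, and
- at each atom $\xi$ we have $\chi_k(\xi)=\zeta_\xi^k$ for some $\zeta_\xi$ with $|\zeta_\xi|=1$.

**Lemma 3.4.** *Let $0<\varepsilon<1$, let $(\omega_n)$ be equidistributing for $(p,\mu)$, and let $\chi_1,\dots,\chi_N$ be an $\varepsilon$-target. Let $U\subset(0,1]$ be a relatively open set carrying $\mu$. After passing to a subsequence, there are $p_n\in\mathcal P$ with $|p_n-p|\le\varepsilon p\mathbf 1_U$ and*
$$e^{-ik\omega_n\tau_n}\to\chi_k\quad\text{weak* in }L^\infty(\mu),\qquad k=1,\dots,N.$$

*Proof.* The weak\* topology on the unit ball of $L^\infty(\mu)$ is compact and has a metric dominated by the $L^1(\mu)$ distance. By a diagonal argument it suffices, for each $\eta>0$, to find $p_n$ such that all weak\* cluster points lie within $5\eta$ of $\chi_k$ in $L^1(\mu)$.

Choose smooth functions $c_k$ with compact support in $U$ such that $\sum_k|c_k|\le\varepsilon/8$ and $\|c_k-\chi_k\|_{L^1(\mu')}<\eta$. Put
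$$D(\xi,\theta)=1+2\operatorname{Re}\sum_{k=1}^Nc_k(\xi)e^{ik\theta},$$
and let $H(\xi,\cdot)$ be the inverse of $\theta\mapsto\int_0^\theta D(\xi,\cdot)$. The function $H(\xi,\theta)-\theta$ is smooth, is $2\pi$-periodic in $\theta$, and vanishes for $\xi$ outside a compact subset of $U$. Moreover,
$$|\partial_\theta H-1|\le\frac\varepsilon3,\qquad\frac1{2\pi}\int_0^{2\pi}e^{-ikH(\xi,\theta)}d\theta=\frac1{2\pi}\int_0^{2\pi}e^{-ik\theta}D(\xi,\theta)\,d\theta=c_k(\xi).$$
Expanding $e^{-ikH}$ in its uniformly convergent Fourier series in $\theta$ shows that $e^{-ikH(\cdot,\omega_n\tau)}\to c_k$ weak\* in $L^\infty(\mu')$.

Choose a finite set $\Lambda$ of atoms such that the remaining atoms have total mass less than $\eta$. For $\xi\in\Lambda$, take smooth real functions $\psi_\xi$ with $\psi_\xi(\xi)=1$, whose supports are disjoint compact subsets of $U$ of total $\mu'$-measure less than $\eta$. Define
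$$\omega_n\tau_n=H(\cdot,\omega_n\tau)+\sum_{\xi\in\Lambda}\theta_{n,\xi}\psi_\xi,$$
where $\theta_{n,\xi}\in[0,2\pi)$ is chosen so that $e^{-i\omega_n\tau_n(\xi)}=\zeta_\xi$.

Then $\tau_n=\tau$ outside a compact subset of $U$, and $p_n:=\tau_n'/2=p\,\partial_\theta H+O(1/\omega_n)$ uniformly. So $|p_n-p|\le\varepsilon p\mathbf 1_U$ for large $n$. The error in a cluster point is at most $\eta$ from the choice of $c_k$, $2\eta$ from the supports of the $\psi_\xi$, and $2\eta$ from the atoms outside $\Lambda$. ∎

### 3.3. From BIBO stability to the angle condition

**Proposition 3.5.** *Let $Z\in\mathcal P\cap BV$ with $\Theta(Z)\ge\pi/2$. For every $p_0\in\mathcal P$ and $\varepsilon\in(0,1)$, there is $p$ with $|p-p_0|\le\varepsilon p_0$ such that $\Sigma(Z,p)$ is not BIBO stable.*

*Proof. Step 1: coefficients for which $F_{11}(0)=0$.* Since $\vartheta_\lambda(0)$ is continuous in $\lambda$, there is $\lambda\in(0,1]$ with $\vartheta_\lambda(0)=\pi/2$. On the $\sigma$-interval belonging to an atom, $\cos2\vartheta_\lambda$ does not change sign, because its zeros are equilibria there. We can therefore choose a Borel function $\varsigma:[0,1]\to\{\pm1\}$ with
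$$\kappa\varsigma=|\kappa|\ \text{ on }E_{\rm sc},\qquad\kappa\varsigma\cos2\vartheta_\lambda=|\kappa\cos2\vartheta_\lambda|\ \text{ on }E_{\rm d}.$$
Set
$$(\alpha,\beta)=\begin{cases}(0,0)&\text{on }E_{\rm ac},\\ (\varsigma,\varsigma)&\text{on }E_{\rm d},\\ (\lambda\varsigma,-\lambda\varsigma)&\text{on }E_{\rm sc}.\end{cases}\tag{3.2}$$
The first column of $F[\alpha,\beta]$ is real, and its polar angle solves
$$-\theta'=\kappa(\alpha\cos^2\theta-\beta\sin^2\theta),\qquad\theta(\ell)=0.$$
So does $\vartheta_\lambda$. Hence $\theta(0)=\pi/2$ and $F_{11}(0)=0$. Replacing $\varsigma$ by $-\varsigma$ in (3.2) conjugates $F$ by $\operatorname{diag}(1,-1)$ and preserves this conclusion. We may thus assume $\varsigma(0)=1$.

*Step 2: the wave speed.* Let $\varrho=\varepsilon/8$, and let $\chi$ equal $0$ on $E_{\rm ac}$, $\varsigma$ on $E_{\rm d}$, and $-i\varrho\varsigma$ on $E_{\rm sc}$. We construct $p$ and $\omega_n\to\infty$ with
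$$e^{-i\omega_n\tau}\to\chi\quad\text{weak* in }L^\infty(|q|).\tag{3.3}$$
Let $\mu$ be the restriction of $|q_{\rm d}|+|q_{\rm sc}|$ to $(0,1]$, and put $\omega_0=1$. Suppose $p_{n-1}$ and $\omega_{n-1}$ have been chosen. As $\mu$ is singular, it is carried by a relatively open set $U_n$ of Lebesgue measure at most $2^{-n}/\omega_{n-1}$.

Apply Lemma 3.4, with $N=1$ and $U=U_n$, to the function that equals $p_0$ on $U_n$ and $p_{n-1}$ elsewhere. This gives $p_n$ and $\omega_n\ge\omega_{n-1}+1$ such that $e^{-i\omega_n\tau_n}$ is within $1/n$ of $\chi$ in a fixed weak\* metric for $\mu$. By induction,
$$|p_n-p_0|\le\varepsilon p_0,\qquad\|p_n-p_{n-1}\|_{L^1}\le2\|p_0\|_\infty2^{-n}/\omega_{n-1}.$$
Thus $p_n$ converges in $L^1$ to some $p$ with $|p-p_0|\le\varepsilon p_0$, and $\omega_n\|\tau_n-\tau\|_\infty\to0$. This proves (3.3) for $\mu$. It holds for $|q_{\rm ac}|$ by the Riemann–Lebesgue lemma, and at a possible atom at $0$ because $\tau(0)=0$ and $\varsigma(0)=1$.

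*Step 3: a character that annihilates $a$.* The limit $\phi_0(\nu)$ of $\hat\nu(i\omega_n)$ along a free ultrafilter is a character of $\mathcal M$. For positive $\nu$, let $\chi_\nu\in L^\infty(\nu)$ represent the functional $g\mapsto\phi_0(g\nu)$ on $L^1(\nu)$. Then $|\chi_\nu|\le1$, and $\chi_\nu=\chi_{\nu'}$ holds $\nu$-almost everywhere if $\nu\ll\nu'$. Testing against products $g(t)g'(t')$ shows that
$$\chi_{\nu*\nu'}(t+t')=\chi_\nu(t)\chi_{\nu'}(t')\qquad\nu\otimes\nu'\text{-almost everywhere}.\tag{3.4}$$

Let $z=(\log\lambda+i\pi/2)/\log\varrho$, so that $\operatorname{Re}z\ge0$ and $\varrho^z=i\lambda$. The formulas $\Gamma(w)=w|w|^{z-1}$ and $\Gamma(0)=0$ define a multiplicative Borel self-map of the closed unit disc. Put
$$\phi(\nu)=\int\Gamma(\chi_{|\nu|})\,d\nu.$$
Here $|\nu|$ may be replaced by any positive $\nu'\in\mathcal M$ with $\nu\ll\nu'$. Hence $\phi$ is linear, and by (3.4) it is a character of $\mathcal M$ of norm one.

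By (3.3), the functions that Lemma 2.3 associates with $\phi$ are $\Gamma(\chi)$ and $\Gamma(\bar\chi)$. Since $\Gamma(\varsigma)=\varsigma$ and $\Gamma(\mp i\varrho\varsigma)=\pm\lambda\varsigma$, these are the functions in (3.2). Thus $\phi(a)=0$.

If $\mathbf G=\hat h$ with $h\in\mathcal M_+$, then $b=a*h$, and so $\phi(b)=0$ as well. This contradicts $\det\phi(\Pi)=1$. ∎

### 3.4. From BIBO stability to bounded variation

Suppose that $Z\in BV(0,\xi_0)$, where $0<\xi_0<1$. Cut the string into a *front* string on $[0,\xi_0]$ and a *rear* string on $[\xi_0,1]$, and give both the damping constant $Z(\xi_0-)$ at the cut. In this subsection $a$, $b$ and $F$ belong to the front string, and $\mathbf G_1$ is the transfer function of the rear string. By (2.5),
$$\mathbf G(s)=\frac{\hat b(s)+\hat a(-s)e^{-s\tau(\xi_0)}\mathbf G_1(s)}{\hat a(s)+\hat b(-s)e^{-s\tau(\xi_0)}\mathbf G_1(s)}.\tag{3.5}$$

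We need one result from inverse spectral theory. For a string with $p=1$ and left end $0$, put $M(r)=-f(0)/v(0)$, where $(v,f)$ is the solution defining $\mathbf G(r)$ and $r>0$. Continue $Z$ to the half-line by the right damping constant. Then $M(r)$ is, up to normalisation, the Weyl coefficient at $ir$ of the canonical system with Hamiltonian $\operatorname{diag}(Z,Z^{-1})$. This Hamiltonian has determinant one, so the local uniqueness theorem of Langer and Woracek [10] takes the following form.

**(LW)** *If two such strings, of length at least $d$, satisfy $M_1(r)-M_2(r)=O(e^{-2dr})$ as $r\to\infty$, then their impedances agree almost everywhere on $(0,d)$.*

The quotient $-f/v$ solves the equation $M'=r(M^2-Z^2)/Z$ in the space variable. Solving it backwards from the right end shows that $M(r)$ stays in a compact subset of $(0,\infty)$ independent of $r$.

**Lemma 3.6.** *Let $\Sigma(Z,p)$ be BIBO stable and let $0\le\xi_0<1$. If $\xi_0=0$ or $Z\in BV(0,\xi_0)$, then $Z\in BV(0,\xi_1)$ for some $\xi_1>\xi_0$.*

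*Proof. Step 1: removing the front string.* We show that $\mathbf G_1=\hat h$ on some right half-plane, where $h$ is a measure on $[0,\infty)$ and $e^{-r_0t}h$ is finite for some $r_0$. For $\xi_0=0$ we set $\mathbf G_1=\mathbf G$, and there is nothing to prove.

Otherwise let $c=\delta_{\tau(\xi_0)}*\check b\in\mathcal M_+$ and $\Delta=\hat a+\hat c\,\mathbf G_1$. By (2.6),
$$\frac1{2\|a\|}\le|\Delta|\le2|\hat a|$$
on the right half-plane. From (3.5) and $\det\hat\Pi=1$ we obtain
$$e^{s\tau(\xi_0)}(\hat a\mathbf G-\hat b)=\mathbf G_1/\Delta.$$
The left side equals $\hat\nu$ for a finite measure $\nu$ on $[-\tau(\xi_0),\infty)$, and the right side is bounded. The Paley–Wiener theorem, applied to mollifications of $\nu$, gives $\nu\in\mathcal M_+$.

Now $1-\hat c\hat\nu=\hat a/\Delta$ has modulus at least $1/2$, so $\delta_0-c*\nu$ has a nonzero atom at $0$. For large $r_0$, a Neumann series therefore inverts it in the measure algebra with weight $e^{-r_0t}$. The claim follows from $\mathbf G_1=\hat a\hat\nu/(1-\hat c\hat\nu)$.

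*Step 2: the Schur algorithm.* On the rear string we use one-way travel time from $\xi_0$ as the space variable, so that $p=1$. Let $Z_0$ be its left damping constant. Since $\mathbf G_1(r)=(Z_0-M(r))/(Z_0+M(r))$, the measure $h$ is real and $|h(\{0\})|<1$. Choose $d>0$, smaller than the length of this string, such that $h_0=h|_{[0,2d)}$ satisfies $\|h_0\|<1$.

For $n\in\mathbb N$, put $\delta=d/n$ and
$$g_0(z)=\sum_{j=0}^{n-1}h_0\big([2j\delta,2(j+1)\delta)\big)z^j,\qquad r_j=g_j(0),\qquad zg_{j+1}=\frac{g_j-r_j}{1-r_jg_j}.$$
Let $\|g\|$ be the sum of the moduli of the Taylor coefficients of $g$. We have $\|g_j-r_j\|=\|g_j\|-|r_j|$ and $1-r_jg_j=1-r_j^2-r_j(g_j-r_j)$. A geometric series gives, inductively,
$$\|g_{j+1}\|\le\frac{\|g_j\|-|r_j|}{1-|r_j|\,\|g_j\|}<1.$$
Equivalently, $\operatorname{artanh}\|g_{j+1}\|\le\operatorname{artanh}\|g_j\|-\operatorname{artanh}|r_j|$. Hence
$$\sum_j\operatorname{artanh}|r_j|\le\operatorname{artanh}\|h_0\|.\tag{3.6}$$

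Let $Z_n$ be the step impedance on $[0,d]$ that equals $Z_0\prod_{k=0}^j(1-r_k)/(1+r_k)$ on $[j\delta,(j+1)\delta)$ and is continuous at $d$. Give this string the damping constants $Z_0$ and $Z_n(d)$. By (2.5), its transfer function is $\tilde g_0(e^{-2s\delta})$, where
$$\tilde g_n=0,\qquad\tilde g_j=\frac{r_j+z\tilde g_{j+1}}{1+r_jz\tilde g_{j+1}}.$$
The $g_j$ obey the same recursion, so $g_0-\tilde g_0$ vanishes to order at least $n$ at $0$. Both functions are bounded by $1$ in the unit disc, and Schwarz's lemma gives $|g_0-\tilde g_0|\le2e^{-2dr}$ at $z=e^{-2r\delta}$.

By (3.6), the functions $\log Z_n$ are uniformly bounded and have uniformly bounded variation. Helly's theorem provides a subsequence converging pointwise to some $\log Z_\infty\in BV$. Since $g_0(e^{-2r\delta})\to\hat h_0(r)$, the transfer function of the limiting string satisfies $|\mathbf G_\infty(r)-\hat h_0(r)|\le2e^{-2dr}$.

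Also $\mathbf G_1(r)-\hat h_0(r)=O(e^{-2dr})$. By (LW), the impedance of the rear string equals $Z_\infty$ almost everywhere on $(0,d)$. ∎

This lemma leaves open that the variation becomes infinite as some point is approached from the left. We exclude this by varying $p$.

**Proposition 3.7.** *If $Z\in\mathcal P$ and (2.3) holds, then $Z\in BV(0,1)$.*

*Proof.* Let $\xi_*=\sup\{\xi_0\le1:Z\in BV(0,\xi_0)\}$, which is positive by Lemma 3.6. It suffices to prove that $Z\in BV(0,\xi_*)$, for the same lemma then forces $\xi_*=1$. The measure $q$ is defined and locally finite on $[0,\xi_*)$. Suppose that $|q|([0,\xi_*))=\infty$.

*Step 1: an inequality for the front string.* Fix $\xi_0\in(0,\xi_*)$ and an $\varepsilon$-target $\chi_1,\dots,\chi_N$ for $|q|$ on $(0,\xi_0)$. Set $\chi_k(0)=1$. By the symmetry of (2.4),
$$F[\chi_k,\overline{\chi_k}](0)=\begin{pmatrix}A_k&\overline{B_k}\\ B_k&\overline{A_k}\end{pmatrix},\qquad|A_k|^2-|B_k|^2=1.$$
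Put $R_k=B_k/A_k$. We claim that, for all $d_1,\dots,d_N\in\mathbb C$,
$$\Big|\sum_kd_kR_k\Big|\le K\sup_{t\in\mathbb R}\Big|\sum_kd_ke^{-ikt}\Big|.\tag{3.7}$$

Let $\mu=\mathbf 1_{(0,\xi_0)}|q|+\delta_{\xi_0}$, and form $\mathbf G_1$ with $p_0$. Choose an equidistributing sequence for $(p_0,\mu)$ along which $\mathbf G_1(ik\omega_n)\to z_k$ for $k=1,\dots,N$. Then $|z_k|\le1$.

Given $\zeta$ with $|\zeta|=1$, extend the target by $\chi_k(\xi_0)=\zeta^k$. Apply Lemma 3.4 on $[0,\xi_0]$, and keep $p_n=p_0$ on the rear string. By (3.5) and the weak\* continuity of $F$, the values at $ik\omega_n$ of the transfer functions of $\Sigma(Z,p_n)$ converge to
$$\frac{B_k+\overline{A_k}\zeta^kz_k}{A_k+\overline{B_k}\zeta^kz_k}.$$
These transfer functions are transforms of measures of norm at most $K$. So (3.7) holds with the above limits in place of $R_k$. The mean of the $k$th limit over $|\zeta|=1$ is $R_k$, which proves the claim.

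For real $\chi_k$, the coefficient matrices in (2.4) commute, and
$$R_k=\tanh\int_{[0,\xi_0)}\chi_k\,dq.\tag{3.8}$$

*Step 2: reduction to a sign pattern.* Take a Hadamard matrix $S$ of order $J>K^2$. Its entries are $\pm1$ and its operator norm is $\sqrt J$. For any positive integers $k_j,k_l'$,
$$\Big|\sum_{j,l=1}^JS_{jl}e^{-i(k_j+k_l')t}\Big|\le J^{3/2}.$$
We show that all $R_{k_j+k'_l}$ can simultaneously be made arbitrarily close to $S_{jl}$. Then (3.7) gives $J^2\le KJ^{3/2}$, a contradiction.

*Step 3: the case $|q_{\rm d}|([0,\xi_*))<\infty$.* The continuous part $q'=q-q_{\rm d}$ then has infinite variation. Take $k_j=j$ and $k'_l=lJ$, so that the sums $k_j+k'_l$ are distinct. Let every $\chi_k$ equal $1$ at the atoms. Elsewhere put
$$\chi_{k_j+k'_l}=\frac{\varepsilon}{8J^2}\,S_{jl}\,\frac{dq'}{d|q'|},$$
and let the other $\chi_k$ vanish. By (3.8),
$$R_{k_j+k'_l}=\tanh\Big(q_{\rm d}([0,\xi_0))+\frac{\varepsilon}{8J^2}S_{jl}\,|q'|([0,\xi_0))\Big)\longrightarrow S_{jl}\qquad(\xi_0\uparrow\xi_*).$$

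*Step 4: the case $|q_{\rm d}|([0,\xi_*))=\infty$.* Since $\log Z$ is bounded, the masses of the atoms are bounded in modulus by some $Q$. Rank-one sign matrices span all real matrices. We can thus write
$$S_{jl}=\sum_{n=1}^{n_0}c_n\,e^n_j\,\tilde e^n_l,\qquad c_n>0,\quad e^n_j,\tilde e^n_l\in\{\pm1\}.$$
Given $T>0$, choose disjoint finite sets $\Lambda_n\subset(0,\xi_*)$ of atoms with $\big||q|(\Lambda_n)-Tc_n\big|\le Q$. Choose $\xi_0<\xi_*$ to the right of all of them.

Define signs $\varsigma_j,\tilde\varsigma_l$ on the atoms in $[0,\xi_0)$ as follows.

- On $\Lambda_n$, put $\varsigma_j(\xi)=e_j^n\operatorname{sgn}q(\{\xi\})$ and $\tilde\varsigma_l(\xi)=\tilde e^n_l$.
- At $0$, let all signs be $1$.
- On the remaining atoms, put $\tilde\varsigma_l=1$. Choose $\varsigma_j$ successively, and independently of $j$, so that the partial sums of $\sum\varsigma_j(\xi)q(\{\xi\})$ stay in $[-Q,Q]$.

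Then
$$\Big|\int_{[0,\xi_0)}\varsigma_j\tilde\varsigma_l\,dq_{\rm d}-TS_{jl}\Big|\le(n_0+2)Q.\tag{3.9}$$

For the atoms in $(0,\xi_0)$, choose multiplicatively independent unimodular numbers $\zeta_\xi$. Let $\chi_k(\xi)=\zeta_\xi^k$ at these atoms and $\chi_k=0$ elsewhere in $(0,\xi_0)$. By Kronecker's theorem, the points $(\zeta_\xi^k)_\xi$, $k\ge1$, are dense in the product of circles. Moreover, $R_k$ is a continuous function of this point, by the weak\* continuity of $F$.

Choose $k_j$ and $k'_l$ so that the corresponding points approximate $\varsigma_j$ and $\tilde\varsigma_l$. By (3.8), $R_{k_j+k'_l}$ is then as close as we wish to $\tanh\int\varsigma_j\tilde\varsigma_l\,dq_{\rm d}$. By (3.9), this number tends to $S_{jl}$ as $T\to\infty$. ∎

### 3.5. Relation to earlier results

The constant in Theorem 3.2 has a classical counterpart. Atkinson [2] showed that the Bremmer series of multiple reflections converges when the variation of the logarithmic impedance is below $\pi$; see [5] for such series in the time domain. For absolutely continuous impedances, Theorem 3.2 shows that exceeding this bound does no harm to BIBO stability. For the Cantor part, the same constant is a threshold for the system itself.

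The mechanism is the Wiener–Pitt phenomenon [14]: a measure can fail to be invertible although its transform is bounded away from zero. The description of characters in (3.4) is due to Šreĭder, and their modification by complex powers is a standard device; see [6]. Proposition 3.5 shows that a small change of wave speed produces a character for which the estimate in Proposition 3.3 is sharp.

Lemma 3.6 is in the spirit of Baxter's theorem [3] and of the Gelfand–Levitan theory for Dirac operators with measure coefficients [15]. The equivalence of (a) and (b) resembles the Hale–Silkowski theorem [7, Ch. 9], by which stability of a difference equation for all nearby delays implies its stability for all delays.

## 4. Explicit conditions for BIBO stability

**Corollary 4.1.** *Let $Z\in\mathcal P$ be continuous on $[0,1]$, with $Z(0)=Z_-$ and $Z(1)=Z_+$. Then $\Sigma(Z,p)$ is BIBO stable for every $p\in\mathcal P$ if and only if $Z\in BV$ and the Cantor part of $\log Z$ has total variation less than $\pi$.*

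*Proof.* For such $Z\in BV$ we have $q_{\rm d}=0$, so that $\Theta(Z)=\|q_{\rm sc}\|$. Apply Theorem 3.2. ∎

For example, let $\mathfrak c$ be the Cantor function and $Z=R^{\mathfrak c}$, with $Z_-=1$ and $Z_+=R>1$. If $R<e^\pi$, the string is BIBO stable for every wave speed. If $R\ge e^\pi$, it is BIBO stable only for a meagre set of wave speeds.

Jumps reduce the amount of Cantor variation that can be tolerated.

**Corollary 4.2.** *Let $Z\in\mathcal P\cap BV$. If*
$$\|q_{\rm sc}\|+\arctan\sinh\|q_{\rm d}\|<\frac\pi2,\tag{4.1}$$
*then $\Sigma(Z,p)$ is BIBO stable for every $p\in\mathcal P$. The converse holds if $q_{\rm d}$ consists of two atoms of equal modulus and $q_{\rm sc}$ is carried by the interval between them.*

*Proof.* Put $\psi=\arctan\sinh\|q_{\rm d}\|$, so that $\int_0^{\psi/2}d\theta/\cos2\theta=\|q_{\rm d}\|/2$. The increasing function
$$W(\vartheta)=\int_0^\vartheta\min\Big(1,\frac{\cos\psi}{|\cos2\theta|}\Big)d\theta$$
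satisfies $W(\pi/2)=\pi/2-\psi+\|q_{\rm d}\|\cos\psi$. On the other hand, (3.1) gives $W(\Theta(Z))\le\|q_{\rm sc}\|+\|q_{\rm d}\|\cos\psi$. Thus (4.1) implies $\Theta(Z)<\pi/2$.

In the special configuration, the right atom raises $\vartheta_1$ from $0$ to $\psi/2$. If (4.1) fails, the Cantor part raises it to at least $\pi/2-\psi/2$, and the left atom then raises it to at least $\pi/2$. ∎

**Remark 4.3.** The exceptional meagre set need not be empty. There are singular continuous positive measures on $[0,1]$ with absolutely continuous convolution square [8]. Let $|q_{\rm sc}|$ be any multiple of such a measure, and take $p=1$. In the last case of the proof of Proposition 3.3, we have $\phi(\nu)^2=\phi(\nu*\nu)=0$ for all $\nu\ll(\pm\tau)_*|q_{\rm sc}|$. Hence $\alpha=\beta=0$ on $E_{\rm sc}$, and $\theta\le\vartheta_0<\pi/4$. So $\Sigma(Z,1)$ is BIBO stable, however large $\Theta(Z)$ is.

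## 5. BIBO stability under multiplicative perturbations

Let $Z_\pm=1$. The uniform string $\Sigma(1,1)$ is exponentially stable and has transfer function $0$.

**Theorem 5.1.** *For every $\eta>0$ there is a continuous $Z\in\mathcal P\cap BV$ such that the coercive multiplication operator $P=\operatorname{diag}(Z^{-1},Z)$ satisfies $\|P-\mathbb I\|<\eta$, and the perturbed string $\Sigma(Z,1)$ is scattering passive, $L^2$-well-posed and exponentially stable, but not BIBO stable.*

*Proof.* For $n\in\mathbb N$, define
$$\log Z_n(\xi)=\frac\pi n\operatorname{dist}\big(n\,\mathfrak c(\xi),\mathbb Z\big).$$
This function is continuous, vanishes at both ends, and is bounded by $\pi/(2n)$. Its variation is $\pi$ and is entirely of Cantor type. By Corollary 4.1, $\Sigma(Z_n,p)$ fails to be BIBO stable for some $p\in\mathcal P$.

Using $\tau(\xi)/L$ as the space variable and rescaling time turns this system into $\Sigma(Z,1)$, which is therefore not BIBO stable either. Here $Z$ is continuous, is of bounded variation, and has the same range as $Z_n$. Hence $\|P-\mathbb I\|\le e^{\pi/(2n)}-1<\eta$ for large $n$.

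Passivity and well-posedness follow from (2.1). For $u=0$, the same identity shows that energy is dissipated at a rate at least proportional to $|(Px)(1)|^2$. For port-Hamiltonian systems with $P$ of bounded variation, this implies exponential stability [11]. ∎

## 6. Final remarks

Theorem 3.2 decides BIBO stability when the wave speed is known only up to an arbitrarily small uniform error. It does not decide it for one prescribed speed when condition (c) fails. By Remark 4.3, the answer then depends on convolution properties of the Cantor part. We also do not know whether BIBO stability for a single speed forces $Z\in BV$ on the whole interval; Lemma 3.6 gives this near the controlled end.

A second open question concerns port-Hamiltonian systems with several wave families. There the scalar equation (3.1) would have to be replaced by a matrix Riccati problem.
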